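# A Short Proof of Local Convergence of Dual Newton's Methods for Linear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dual Newton's methods of Zhadan for the linear second-order cone programming problem are considered. A short self-contained proof is given that both converge locally at a quadratic rate, provided that the equality constraints are linearly independent and the primal and dual solutions are non-degenerate and strictly complementary. Neither spectral decompositions nor block inversions are used. The proof rests on one observation: for two nonzero complementary points of a Lorentz cone, a positive combination of their arrow matrices is the identity.

**Keywords:** Second-order cone programming · Dual Newton's method · Non-degeneracy · Strict complementarity · Quadratic convergence

## 1 Introduction

In a linear second-order cone program (SOCP), a linear function is minimized subject to linear equations and to membership in a product of Lorentz cones. The basic theory can be found in [1].

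Zhadan [2] eliminated the primal variable from the optimality conditions of this problem and applied Newton's method to the remaining equations. This gives two dual methods. His main result [2, Theorem 1] is their local super-linear convergence to a non-degenerate, strictly complementary solution. The proof diagonalizes the arrow matrices, permutes the resulting blocks, and inverts them by repeated use of the Frobenius and Sherman–Morrison–Woodbury formulas. The invertibility of the matrix used in the elimination is taken from [3].

A shorter route would be to reduce the question to the Jacobian of the full primal-dual system, which is known to be nonsingular under the same assumptions [1]. Counterparts of this result are given in [4] for semidefinite programs and in [5] for symmetric cones, and a related result for semismooth Newton methods is given in [6]. Such a reduction, however, leaves the main work to the cited theorem. The proofs of it known to us pass to a common eigenbasis, or a common Jordan frame, and then examine the resulting blocks.

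In the present paper this step is replaced by the identity

$$\frac{\operatorname{Arr}(x)}{2x^0}+\frac{\operatorname{Arr}(y)}{2y^0}=I,$$

valid for nonzero complementary points $x,y$ of a Lorentz cone. It turns the linearized complementarity condition, in one line, into a vanishing sum of nonnegative terms. We obtain the whole of [2, Theorem 1] from the definitions, with the quadratic rate that is usual for smooth equations. Non-degeneracy is required only at the solution.

Several ingredients are not new. Testing the linearized system against the orthogonality of the primal and dual directions is a standard device; compare [4–6]. Two positive semidefinite matrices with sum $I$ also arise in [6], from derivatives of the projection onto the cone. The relation between complementary points that underlies the identity is well known [1], and the normalized pair of arrow matrices is displayed, for another purpose, in [7, Example 2.3]. Our contribution is the use of this identity in place of diagonalization (Lemma 2) and the proof that results.

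Sections 2 and 3 describe the problem and the methods. Section 4 shows that the elimination is possible at a non-degenerate dual point. Convergence is proved in Sect. 5.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $I$ is an identity matrix, and $[a;h]$ is the column obtained by stacking $a$ on $h$. The range and null space of a matrix $M$ are $\mathcal R(M)$ and $\mathcal N(M)$.

## 2 The Second-Order Cone Program and Its Dual

Write $a\in\mathbb R^s$ as $a=[a^0;\bar a]$ with $a^0\in\mathbb R$, where $\bar a$ is absent if $s=1$. The Lorentz cone is $K^s=\{a: a^0\ge\|\bar a\|\}$. Note that $a^0>0$ for every nonzero $a\in K^s$.

Let $\mathcal K=K^{n_1}\times\dots\times K^{n_r}\subset\mathbb R^n$, and split vectors of $\mathbb R^n$ accordingly as $x=[x_1;\dots;x_r]$. Let $\mathcal A$ be an $m\times n$ matrix with linearly independent rows, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The primal and dual problems are

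$$\min\ \langle c,x\rangle,\qquad \mathcal Ax=b,\quad x\in\mathcal K, \tag{1}$$

$$\max\ \langle b,u\rangle,\qquad y=y(u):=c-\mathcal A^Tu,\quad y\in\mathcal K. \tag{2}$$

For $a,h\in\mathbb R^s$ put

$$\operatorname{Arr}(a)=\begin{bmatrix}a^0&\bar a^T\\ \bar a&a^0I\end{bmatrix},\qquad \text{so that}\qquad \operatorname{Arr}(a)h=\big[\langle a,h\rangle;\ a^0\bar h+h^0\bar a\big]. \tag{3}$$

For $x\in\mathbb R^n$, let $\operatorname{Arr}(x)$ be block diagonal with blocks $\operatorname{Arr}(x_i)$. This matrix is symmetric, depends linearly on $x$, and satisfies $\operatorname{Arr}(x)y=\operatorname{Arr}(y)x$.

Solutions $x_*$ of (1) and $w_*=[u_*;y_*]$ of (2) are *strictly complementary* if

$$\operatorname{Arr}(y_*)x_*=0,\qquad x_*+y_*\in\operatorname{int}\mathcal K. \tag{4}$$

## 3 The Two Dual Methods

We recall the construction of [2]. Fix $\tau>0$, write $w=[u;y]$, and set

$$\Phi(y)=\mathcal A^T\mathcal A+\operatorname{Arr}(y).$$

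Wherever $\Phi$ is nonsingular, define $x(u)$ and $x(w)$ by

$$\Phi(y(u))\,x(u)=\mathcal A^Tb,\qquad \Phi(y)\,x(w)=\mathcal A^Tb+\tau\big(y-y(u)\big). \tag{5}$$

These are rational functions, so they are smooth on their open domains of definition.

The first method is Newton's method for the map $F(u)=\mathcal Ax(u)-b$:

$$u_{k+1}=u_k-G^{-1}(u_k)F(u_k),\qquad G=F_u. \tag{6}$$

The second is Newton's method for the map $\Psi=[\Psi^{(1)};\Psi^{(2)}]$, where $\Psi^{(1)}(w)=\mathcal Ax(w)-b$ and $\Psi^{(2)}(w)=\operatorname{Arr}(y)x(w)$:

$$w_{k+1}=w_k-\Psi_w^{-1}(w_k)\Psi(w_k). \tag{7}$$

These are the iterations (14) and (21) of [2].

**Proposition 1.** *On the domains of definition of $F$ and $\Psi$,*

$$G(u)=\mathcal A\,\Phi^{-1}(y(u))\operatorname{Arr}(x(u))\,\mathcal A^T, \tag{8}$$

$$\mathcal A^T\Psi^{(1)}(w)+\Psi^{(2)}(w)=\tau\big(y-y(u)\big),\qquad \Psi^{(1)}\big([u;y(u)]\big)=F(u). \tag{9}$$

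*Proof.* Differentiating the first equation of (5) in a direction $z$ gives

$$\Phi(y(u))\,x_u(u)z=\operatorname{Arr}(\mathcal A^Tz)\,x(u)=\operatorname{Arr}(x(u))\,\mathcal A^Tz,$$

which yields (8). The first identity in (9) restates the second equation of (5). The other holds because the two equations of (5) coincide when $y=y(u)$. □

## 4 Non-degeneracy and the Elimination of the Primal Variable

The *tangent space* $\mathcal T(a)$ to $K^s$ at a point $a\in K^s$ is $\mathbb R^s$ if $a$ is interior, $\{0\}$ if $a=0$, and the hyperplane orthogonal to $[a^0;-\bar a]$ if $a$ is a nonzero boundary point. For $x\in\mathcal K$ it is $\mathcal T(x)=\mathcal T(x_1)\times\dots\times\mathcal T(x_r)$.

**Definition 1** [1, 2]. *A feasible point $x$ of (1) is non-degenerate if $\mathcal T(x)+\mathcal N(\mathcal A)=\mathbb R^n$. A feasible point $[u;y]$ of (2) is non-degenerate if $\mathcal T(y)+\mathcal R(\mathcal A^T)=\mathbb R^n$.*

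The next two statements are known (see [1] and [3], respectively). We prove them by completing a square.

**Lemma 1.** *Let $a$ belong to $K^s$ or to $\mathcal K$. Then $\langle h,\operatorname{Arr}(a)h\rangle\ge0$ for all $h$, and equality implies $h\perp\mathcal T(a)$. In particular, $\operatorname{Arr}(a)$ is nonsingular if $a$ is interior.*

*Proof.* It suffices to treat one block. The case $a=0$ is trivial. Otherwise $a^0>0$, and (3) gives

$$a^0\langle h,\operatorname{Arr}(a)h\rangle=\|a^0\bar h+h^0\bar a\|^2+\big((a^0)^2-\|\bar a\|^2\big)(h^0)^2 .$$

Both terms on the right are nonnegative. Suppose that both vanish. The first gives $h=(h^0/a^0)[a^0;-\bar a]$, which is the claim for a boundary point. For an interior point the second gives $h^0=0$, and hence $h=0$. □

**Proposition 2.** *If $[u;y]$ is a non-degenerate feasible point of (2), then $\Phi(y)$ is nonsingular.*

*Proof.* If $\Phi(y)p=0$, then $\|\mathcal Ap\|^2+\langle p,\operatorname{Arr}(y)p\rangle=0$. By Lemma 1 both terms vanish, so $p\perp\mathcal R(\mathcal A^T)$ and $p\perp\mathcal T(y)$. Hence $p=0$. □

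## 5 Local Convergence of the Methods

The main step concerns a single Lorentz cone.

**Lemma 2.** *Let $x,y\in K^s$, $X=\operatorname{Arr}(x)$ and $Y=\operatorname{Arr}(y)$. Suppose that $Yx=0$ and $x+y\in\operatorname{int}K^s$. Then there are $\alpha,\beta>0$ such that $Yp=Xq$ implies*

$$\langle p,q\rangle=\alpha\langle p,Yp\rangle+\beta\langle q,Xq\rangle. \tag{10}$$

*Proof.* If $x=0$, then $X=0$ and $y$ is interior, so $Yp=0$ forces $p=0$ by Lemma 1. Both sides of (10) then vanish for any $\alpha,\beta$. The case $y=0$ is symmetric.

Otherwise put $\alpha=1/(2x^0)$ and $\beta=1/(2y^0)$. By (3), $Yx=0$ gives $y^0\bar x+x^0\bar y=0$. Thus $\alpha x+\beta y=[1;0]$, that is, $\alpha X+\beta Y=I$. Therefore

$$\langle p,q\rangle=\alpha\langle p,Xq\rangle+\beta\langle Yp,q\rangle=\alpha\langle p,Yp\rangle+\beta\langle Xq,q\rangle. \qquad\square$$

From now on, $x_*$ and $w_*=[u_*;y_*]$ are non-degenerate, strictly complementary solutions of (1) and (2). By Proposition 2 and continuity, $\Phi(y)$ is nonsingular for all $y$ near $y_*$, whether or not $y\in\mathcal K$. So $F$ and $\Psi$ are smooth near $u_*$ and $w_*$. From $\mathcal Ax_*=b$ and (4) we get $\Phi(y_*)x_*=\mathcal A^Tb$, whence

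$$x(u_*)=x(w_*)=x_*,\qquad F(u_*)=0,\qquad \Psi(w_*)=0. \tag{11}$$

**Lemma 3.** *Under these assumptions, $G(u_*)$ and $\Psi_w(w_*)$ are nonsingular.*

*Proof.* Write $X=\operatorname{Arr}(x_*)$ and $Y=\operatorname{Arr}(y_*)$, with diagonal blocks $X_i$ and $Y_i$. Suppose that $G(u_*)z=0$, and put

$$q=\mathcal A^Tz,\qquad p=\Phi^{-1}(y_*)Xq.$$

By (8) and (11), $\mathcal Ap=G(u_*)z=0$. Hence $Yp=\Phi(y_*)p=Xq$ and $\langle p,q\rangle=\langle\mathcal Ap,z\rangle=0$. Applying Lemma 2 to each block and adding, we obtain

$$0=\sum_{i=1}^r\big(\alpha_i\langle p_i,Y_ip_i\rangle+\beta_i\langle q_i,X_iq_i\rangle\big),\qquad \alpha_i,\beta_i>0.$$

By Lemma 1 every term is nonnegative, so every term vanishes and $q\perp\mathcal T(x_*)$. Also $q=\mathcal A^Tz\perp\mathcal N(\mathcal A)$. Non-degeneracy of $x_*$ gives $q=0$. Since the rows of $\mathcal A$ are independent, $z=0$.

Now suppose that $\Psi_w(w_*)[z;v]=0$. Differentiating the first identity in (9) along $[z;v]$ gives $\tau(v+\mathcal A^Tz)=0$, so $v=-\mathcal A^Tz$. Differentiating the second along $z$ then gives

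$$G(u_*)z=\Psi^{(1)}_w(w_*)[z;-\mathcal A^Tz]=0.$$

Thus $z=0$ and $v=0$. □

*Remark 1.* The identities (9) also show how the two methods are related. The combination $\mathcal A^T\Psi^{(1)}+\Psi^{(2)}$ is affine, so a Newton step makes it zero. Hence the iterates of (7) satisfy $y_k=y(u_k)$ for all $k\ge1$. For these $k$ the first block row of the Newton system reads $G(u_k)(u_{k+1}-u_k)=-F(u_k)$. So near the solution, method (7) coincides with method (6) after its first step.

**Theorem 1.** *Let the rows of $\mathcal A$ be linearly independent, and let $x_*$ and $w_*=[u_*;y_*]$ be non-degenerate, strictly complementary solutions of (1) and (2). Fix $\tau>0$. Then there are $\delta,C>0$ such that, whenever $\|u_0-u_*\|\le\delta$ in (6) and $\|w_0-w_*\|\le\delta$ in (7), the iterations are well defined, converge to $u_*$ and $w_*$ respectively, and satisfy*

$$\|u_{k+1}-u_*\|\le C\|u_k-u_*\|^2,\qquad \|w_{k+1}-w_*\|\le C\|w_k-w_*\|^2 .$$

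*In particular, both methods converge locally at a super-linear rate.*

*Proof.* Let $(E,t_*)$ be either $(F,u_*)$ or $(\Psi,w_*)$. By (11) and Lemma 3, $E(t_*)=0$ and $E_t(t_*)$ is nonsingular. So the iteration map $N(t)=t-E_t^{-1}(t)E(t)$ is defined and smooth near $t_*$, with $N(t_*)=t_*$ and $N_t(t_*)=0$. Taylor's formula gives $\|N(t)-t_*\|\le C\|t-t_*\|^2$ on a ball of some radius $\delta$ about $t_*$. Decrease $\delta$ so that $C\delta\le1/2$. Then $N$ maps this ball into itself and at least halves the distance to $t_*$. Finally, take the larger $C$ and the smaller $\delta$ of the two cases. □

## 6 Conclusion

For linearly independent constraints and non-degenerate, strictly complementary solutions, the local quadratic convergence of both dual methods follows from one completed square and the identity $\alpha X+\beta Y=I$. Each assumption on the solutions enters the argument once. Dual non-degeneracy makes $\Phi(y_*)$ invertible, strict complementarity gives (10), and primal non-degeneracy makes $G(u_*)$ invertible. The second method needs no further information about the cone.

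## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. Math. Program. Ser. B **95**, 3–51 (2003)
2. Zhadan, V.: Dual Newton's methods for linear second-order cone programming. In: Mathematical Optimization Theory and Operations Research (MOTOR 2020). LNCS. Springer, Cham (2020)
3. Zhadan, V.: Dual multiplicative-barrier methods for linear second-order cone programming. In: OPTIMA 2019. CCIS, vol. 1145, pp. 295–310. Springer, Cham (2020)
4. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**(3), 746–768 (1998)
5. Faybusovich, L.: Linear systems in Jordan algebras and primal-dual interior-point algorithms. J. Comput. Appl. Math. **86**(1), 149–175 (1997)
6. Kanzow, C., Ferenczi, I., Fukushima, M.: On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity. SIAM J. Optim. **20**, 297–320 (2009)
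7. Sampourmahani, P., Mohammadisiahroudi, M., Terlaky, T.: On semidefinite representations of second-order conic optimization problems. arXiv:2301.12007 (2023)
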